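# When Polynomial Invariants Are Complete: A Sharp Runtime Exponent for Linear Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial martingales give bounds on the expected values of a probabilistic program at termination. We ask whether these bounds converge to the true values as the degree grows, when states and samples are unbounded. Our invariants are polynomial sub- and supermartingales in the program variables and the step counter $k$. We assume that guards have no ties and that the variables they read are light-tailed at each fixed step.

For linear loops with light-tailed samples and spectral radius at most 1, we prove that sum-of-squares certificates compute every moment at termination to arbitrary precision, given any valid runtime bound $\mathbb P(T>n)\le Ce^{-c\sqrt n}$. For nested and nonlinear loops with triangular non-expanding updates and a suitable ranking polynomial, pointwise certificates do the same without a runtime bound as input.

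The exponent $1/2$ is sharp. Let a simple random walk run while $|x|\le(k+1)^a$, for a rational $0<a<1/2$. Every polynomial martingale of this loop satisfies the Optional Stopping Theorem, yet polynomial invariants determine its expected runtime if and only if $a\le1/4$. For almost surely terminating affine programs with light-tailed samples, one decaying ghost variable removes the runtime condition, given any bound on the second moment of the quantity of interest.

## 1 Introduction

Many analysers for probabilistic programs fix a degree, search for a polynomial whose expected value does not increase during execution, and read off a bound [2–5]. When the bound is too weak, the user raises the degree. This paper asks whether that process converges to the truth.

**Problem setting.** Schreuder, Winkler, Kovács and Ong [1] showed that polynomial martingales are sound for linear loops that sample from unbounded distributions, provided that enough moments of the runtime $T$ are finite. Their method has two stages. A rough estimate of $T$ justifies the Optional Stopping Theorem (OST), and martingales then yield bounds on moments at termination. They leave completeness open.

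The usual argument for completeness approximates the exact value function by Weierstrass's theorem, and it needs a bounded domain. On an unbounded domain, one polynomial must satisfy the invariant inequality at all states simultaneously. We show that this can be impossible even for the loop in Figure 1.

```
x := 0;  k := 0
while x^(2q) <= (k+1)^(2p):
    r ~ Uniform{-1, +1}
    x := x + r;  k := k + 1
```

*Figure 1. The linear loop $\Pi_a$, where $a=p/q\in(0,1/2)$.*

**Our approach.** By duality, a gap between the provable bounds and the true value is witnessed by a spurious execution. This is a linear functional on polynomials that obeys every rule available to the prover. We use the step counter to cut such a functional into time slices, and we show inductively that each slice agrees with the real execution. Only the moments of the counter need to grow slowly. The other variables may have heavy-tailed final distributions.

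For the converse, we show that a nearly optimal invariant must approximate the value function at all states that are visited with appreciable probability. When a whole ray of states is visited often enough, this forces the value function to be exactly a polynomial on the ray.

**Our contributions.** Under the assumptions (A1) and (A2) on guards in Section 2, we prove the following. Full proofs are in the appendices.

- If polynomial invariants give some finite bound for every polynomial objective, and bounds $\mathbb E[T^n]\le(Cn)^{2n}$, then they give arbitrarily precise bounds for every such objective (Theorem 1).
- For the linear loops of [1] with light-tailed samples, such runtime bounds suffice for a convergent hierarchy of semidefinite programs (Theorem 2). For triangular programs, which may be nested and nonlinear, a ranking polynomial of order $1/2$ gives completeness with no external input (Theorem 3).
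- Neither exponent $1/2$ can be relaxed. For $\Pi_a$ with $a>1/4$, invariants of all degrees miss $\mathbb E[T]$ by a fixed positive amount (Theorems 4 and 5).
- For almost surely terminating affine programs with light-tailed samples, a decaying counter and one second-moment bound restore completeness (Theorem 6).

## 2 Probabilistic Transition Systems and Certificates

A state is a real vector $(k,x)$, consisting of the step counter and the program variables. We write $\mathcal R=\mathbb R[k,x]$, and $|\cdot|$ for the Euclidean norm. A random vector $Z$ is *light-tailed* if $\mathbb E[e^{\epsilon|Z|}]<\infty$ for some $\epsilon>0$.

**Definition 1 (Probabilistic Transition System).** A *PTS* has finitely many locations and transitions. A transition $\tau$ has a source $\mathrm{src}(\tau)$ and a guard $G_\tau=\{g\ge0\text{ for all }g\in\Gamma_\tau\}$, where $\Gamma_\tau\subset\mathcal R$ is finite. It is either *final*, or it has a destination $\mathrm{dst}(\tau)$ and a polynomial update $f_\tau(k,x,r)$ that increases $k$ by one. The sample vector $r$ is drawn afresh at each step from a fixed law with all moments finite. The initial location is $l_0$. The initial state has $k=0$ and is fixed, or more generally has a compactly supported law.

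We write $L_j$, $X_j$ and $\tau_j$ for the location, state and transition at step $j$. The runtime $T$ is the step at which a final transition is taken. We make two standing assumptions.

- **(A1) No ties.** Almost surely, for each $j\le T$, exactly one transition leaving $L_j$ has $X_j$ in its guard.
- **(A2) Light guard variables.** For each fixed $j$, the variables occurring in guards are light-tailed at step $j$, on the event $\{j\le T\}$. No uniformity in $j$ is required.

Boolean guards are brought into this form by splitting according to the signs of their polynomials. Then (A1) holds if each guard polynomial is almost surely nonzero along the run. It also holds for integer-valued polynomials, if $g>0$ is written as $g\ge1$. Assumption (A2) holds for bounded samples, and for affine updates with light-tailed samples. Some assumptions of this kind are unavoidable: a polynomial inequality cannot distinguish a set from its closure, and it sees only the moments of the samples.

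A PTS is *integrable* if $\mathbb E\sum_{j\le T}|p(X_j)|<\infty$ for all $p\in\mathcal R$. In that case every polynomial has an integrable dominating function along the run, which is the **dui** precondition of [1] for the OST.

An *objective* is a family $c=(c_\tau)$ of polynomials. In an integrable PTS its value is
$$J(c)=\mathbb E\sum_{j=0}^{T}c_{\tau_j}(X_j).$$
Let $[f]$ be the objective equal to $f$ on final transitions and to $0$ elsewhere. Thus $J([f])=\mathbb E[f(X_T)]$ and $J([k^n])=\mathbb E[T^n]$.

A *template* is a family $h=(h_l)$ of polynomials, one per location. Put
$$\mathrm{pre}_\tau h=\mathbb E_r\big[h_{\mathrm{dst}(\tau)}(f_\tau(\cdot,r))\big],\qquad(\partial h)_\tau=h_{\mathrm{src}(\tau)}-\mathrm{pre}_\tau h,\qquad h^{\rm init}=\mathbb E[h_{l_0}(X_0)],$$
with $\mathrm{pre}_\tau h=0$ for final $\tau$.

**Definition 2 (Proof Systems and Certificates).** A *proof system* consists of convex cones $Q_\tau\subseteq\mathcal R$ and a set of *hints*.

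- The cone $Q_\tau$ contains $s^2$, $ks^2$ and $gs^2$ for all $s\in\mathcal R$ and $g\in\Gamma_\tau$. Each member of $Q_\tau$ is almost surely nonnegative whenever $\tau$ is taken.
- A hint is a pair $(\alpha,\beta)$ of an objective and a number with $J(\alpha)\le\beta$.

A *certificate* for $c$ is a template $h$, with finitely many hints $(\alpha_i,\beta_i)$ and weights $\lambda_i\ge0$, such that
$$\Big(\partial h+\sum_i\lambda_i\alpha_i-c\Big)_\tau\in Q_\tau\quad\text{for all }\tau.\tag{1}$$
Its *bound* is $h^{\rm init}+\sum_i\lambda_i\beta_i$. We write $U(c)$ for the infimum of these bounds over all degrees, with $\inf\emptyset=\infty$.

Without hints, a certificate for $[f]$ is a polynomial supermartingale that dominates $f$ at termination. Certificates for $-c$ give lower bounds on $J(c)$.

We use two choices of cones. The *SOS cones* are the smallest ones that Definition 2 allows. With them, the search at a fixed degree is a semidefinite program. The *pointwise cones* depend on a *supporting invariant*. This is a family of semialgebraic sets $I_l\subseteq\{k\ge0\}$ that contains the initial state and is almost surely preserved by each non-final $\tau$ from every state of $K_\tau=I_{\mathrm{src}(\tau)}\cap G_\tau$. The pointwise cone of $\tau$ consists of all polynomials that are nonnegative on $K_\tau$.

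**Lemma 1 (Soundness).** *In an integrable PTS, $J(\partial h)=h^{\rm init}$ for every template $h$, and $J(c)\le U(c)$ for every objective $c$.*

A proof system is *complete* if $U=J$. Equivalently, every true strict bound on an objective has a certificate. We do not require the infimum to be attained.

**Remark 1.** The invariants of [1] are exact martingales. Allowing inequalities on the guard is necessary for completeness. Take a Gaussian walk with negative drift that runs while $x\ge0$. Letting it run until $x<-100$ preserves both the negated guard and every polynomial martingale identity, but changes $\mathbb E[T]$.

## 3 Moment Functionals and the Completeness Theorem

Our central result turns rough bounds into arbitrarily precise ones.

**Theorem 1 (From Finite Bounds to Exact Values).** *A proof system for an integrable PTS satisfying (A1) and (A2) is complete if*

1. *$U(c)<\infty$ for every objective $c$, and*
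2. *there is a constant $C$ with $U([k^n])\le(Cn)^{2n}$ for all $n\ge1$.*

Recall that $\mathbb E[T^n]\le(Cn)^{2n}$ holds for some $C$ exactly when $\mathbb P(T>n)=O(e^{-c\sqrt n})$ for some $c>0$. Condition 1 places no restriction on how fast the bounds grow with the degree.

The proof is in Appendix A. Condition 1 and the Hahn–Banach theorem produce a functional that attains $U(c)$. Condition 2 lets us multiply this functional by the indicator of $\{k=j\}$. On each resulting slice, (A2) lets us multiply by the indicators of the guards, and (A1) then leaves the functional no freedom.

**Example 1.** A linear loop can store $k^3$ in a variable and stop with probability $1/2$ at each step. The final value of that variable violates Carleman's condition, the usual hypothesis for moment methods on unbounded sets. Theorem 1 does not need that condition, and Theorem 2 below covers this loop.

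## 4 Complete Invariants for Linear and Nested Loops

We first verify the conditions of Theorem 1 for the program class of [1].

**Definition 3 (Linear Loops).** A *linear loop* is a PTS with one location whose non-final transitions share an update $x\mapsto Ax+Br$, where every eigenvalue of $A$ has modulus at most 1. The guards are arbitrary.

**Theorem 2 (Completeness for Linear Loops).** *Consider a linear loop that satisfies (A1) and has light-tailed samples. Let $C$ be any constant with $\mathbb E[T^n]\le(Cn)^{2n}$ for all $n\ge1$. Then the SOS cones, with the hints $([k^n],(Cn)^{2n})$, form a complete proof system.*

In particular, the semidefinite upper and lower bounds of increasing degree converge to $\mathbb E[f(X_T)]$ for every polynomial $f$. The constant $C$ may be arbitrarily wasteful. No bound on the overshoot of the guard has to be supplied, whereas [1] derives such bounds by hand for unbounded steps.

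### 4.1 Nested and Nonlinear Loops

We next remove the hints and allow arbitrary control flow.

**Definition 4 (Triangular Systems).** A PTS is *triangular* if its program variables split into blocks $z_1,\dots,z_m$ such that every update has the form
$$z_i\mapsto A_{\tau,i}z_i+p_{\tau,i}(k,z_1,\dots,z_{i-1},r),\qquad\|A_{\tau,i}\|_2\le1,$$
where the $p_{\tau,i}$ are arbitrary polynomial maps.

Every linear loop is triangular in the coordinates of its real Jordan form.

**Definition 5 (Ranking Polynomials).** Fix a supporting invariant and $\theta\in[1/2,1)$. A template $W$ is a *ranking polynomial of order $\theta$* if $W_l\ge k+1$ on $I_l$ and the following holds for some $C\ge1$. For every non-final $\tau$ and every state in $K_\tau$, the one-step increment $\Delta$ of $W$ satisfies
$$D:=-\mathbb E[\Delta]\ge1,\qquad\mathbb E|\Delta|^n\le n!\,D\,\big(C(W^\theta+n)\big)^{n-1}\quad(n\ge2).$$

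This Bernstein-type condition permits jumps of size $W^\theta$ when the drift has the same size. Such jumps occur when an inner loop is entered or left.

**Theorem 3 (Completeness Without Hints).** *Let a triangular PTS satisfying (A1) and (A2) have a ranking polynomial of order $\theta$. Use the pointwise cones and no hints. Then the PTS is integrable and $U(c)<\infty$ for every $c$. If $\theta=1/2$, the proof system is complete.*

The next lemma supplies ranking polynomials. We write $\|\cdot\|_n$ for the $L^n$ norm.

**Lemma 2 (Criteria for Order 1/2).**

1. *Let $W_l\ge k+1$ on $I_l$, and let $C_0\ge1$. Suppose that for each non-final $\tau$ and each state in $K_\tau$ there is a number $\sigma$ with $1\le\sigma\le\min(D,\sqrt W)$ and $\|\Delta\|_n\le C_0n(\sigma+n)$ for all $n\ge2$. Then $W$ has order $1/2$.*
2. *Let $V$ be a template. Suppose that on every non-final $K_\tau$ it is nonnegative and its increment $\delta$ satisfies $\mathbb E[\delta]\le-1$ and $\mathbb E[e^{\epsilon|\delta|}]\le2$, for a fixed $\epsilon>0$. Then $(V+M)^2+k+1$ has order $1/2$ for all large $M$.*

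Part 2 includes every polynomial ranking supermartingale with bounded differences. It also covers both benchmark loops of [1], with $V=2x$ and $V=\frac52x$ respectively.

**Example 2.** The following nested loop has unbounded samples and a nonlinear update. It satisfies (A1) and (A2) if the initial value of $x$ is nonzero.

```
1: while x >= 0:
       y := x
2:     while y >= 0:
           s := s + x*y;  y := y - 1 + r1     # r1 exponential with mean 1/2
       x := x + r2                            # r2 ~ Normal(-1, 1)
```

It is triangular in the order $x,y,s$. Take $I_1=\{k\ge0\}$ and $I_2=\{k\ge0,\,x\ge0,\,y\ge-1\}$. With $t=x+6$, put
$$W_1=5t^2+k+1,\qquad W_2=5t^2-5t+4(y+1)+k+1.$$
Lemma 2(1) applies with the following data.

| Transition | $\Delta$ | $D$ | $\sigma$ |
|---|---|---|---|
| $1\to2$ | $-t-19$ | $t+19$ | $t$ |
| $2\to2$ | $4r_1-3$ | $1$ | $1$ |
| $2\to1$ | $10tr_2+5r_2^2+5t-4(y+1)+1$ | $\ge5t-11$ | $t$ |

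Hence polynomial invariants determine every mixed moment of $x,y,s$ and $T$ at termination.

The bounds can also be made symbolic in the initial state.

**Corollary 1 (Symbolic Bounds).** *In Theorem 3 let $\theta=1/2$. Let $K\subseteq I_{l_0}\cap\{k=0\}$ be compact, and suppose that (A1) and (A2) hold for every initial law on $K$. For each $c$ and $\varepsilon>0$ there are certificates $h^+$ for $c$ and $h^-$ for $-c$ such that the upper bound $h^+_{l_0}$ and the lower bound $-h^-_{l_0}$ differ by less than $\varepsilon$ throughout $K$.*

## 5 Incompleteness Beyond the Threshold

A hint could simply state the answer, so a negative result must restrict the hints. Call a proof system *inexact* if there is an $\eta\in(0,1]$ such that every hint satisfies $\alpha_\tau\in Q_\tau$ for all $\tau$ and $\beta\ge(1+\eta)J(\alpha)$. Every system without hints is inexact. So is the system of Theorem 2 once $C$ is doubled, and so is a system that is told every runtime moment with one percent of slack.

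**Theorem 4 (Rigidity Along a Ray).** *Consider an inexact proof system for an integrable PTS. Let $\xi_j=\xi_0+j\zeta$, $j\in\mathbb N$, be states such that the configuration $(l,\xi_j)$ is visited with probability*
$$\pi_j\ge C^{-1}e^{-Cj^\gamma},\qquad0<\gamma<1/2.$$
*Let $v(j)$ be the conditional expectation, given this visit, of the part of the objective $c$ collected from the visit onwards. If $v$ grows at most polynomially and is not a polynomial in $j$, then $U(c)>J(c)$.*

We apply this to Figure 1, with the exit guard $x^{2q}\ge(k+1)^{2p}+1$.

**Theorem 5 (Sharp Threshold).** *Let $a\in(0,1/2)$ be rational. The loop $\Pi_a$ is integrable, satisfies (A1) and (A2), and has $\mathbb P(T>n)=\exp(-\Theta(n^{1-2a}))$.*

1. *With no hints and the pointwise cones of $I=\{k\ge0,\ |x|\le2(k+1)^a\}$, every objective has a finite certified bound. If $a\le1/4$, this system is complete.*
2. *If $a>1/4$, every inexact proof system satisfies*
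$$-U(-[k])<\mathbb E[T]<U([k]).$$

Thus $\sqrt n$ in the runtime hypothesis of Theorem 2 cannot be replaced by $n^\gamma$ for any $\gamma<1/2$. The proof constructs a ranking polynomial of order $\max(1/2,2a)$, so the order $1/2$ in Theorem 3 is optimal too. Part 2 holds even if the inequalities are checked only at reachable states. The obstruction lies in the polynomials themselves, and no stronger OST or positivity test can remove it.

### 5.1 Restoring Completeness with a Decaying Counter

The obstruction can be removed by one linear ghost assignment. Call a PTS *affine* if each update has the form $\xi\mapsto A_\tau\xi+B_\tau r+b_\tau$ on states $\xi=(k,x)$, with arbitrary matrices. Choose $\vartheta\in(0,1)$ with $\vartheta\|A_\tau\|_2\le1$ for all non-final $\tau$. Add a variable $w$ that starts at 1 and is multiplied by $\vartheta$ at every step.

**Theorem 6 (Decaying Counter).** *Let an affine PTS with light-tailed samples satisfy (A1) and terminate almost surely. Let $f\in\mathcal R$ and $\mathbb E[f(X_T)^2]\le\beta<\infty$. For every $\varepsilon>0$ there are $\lambda>0$ and a template $h$, polynomial in $(w,k,x)$, such that*

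1. *$(\partial h)_\tau\ge[f-\lambda f^2]_\tau$ on $G_\tau\cap\{k\ge0,\,w>0\}$ for all $\tau$;*
2. *$\sup_{j\le T}|h_{L_j}(\vartheta^j,X_j)|$ is integrable;*
3. *$h^{\rm init}+\lambda\beta\le\mathbb E[f(X_T)]+\varepsilon$.*

Property 2 is the **dui** precondition. Together with property 1, it certifies $\mathbb E[f(X_T)]\le h^{\rm init}+\lambda\beta$. No moment of $T$ has to be finite.

## 6 Related Work

Martingale methods for programs go back to [2], with polynomial templates in [3–5] and unbounded samples in [1]. The semi-completeness result of [3] concerns finding a polynomial certificate when one exists. Converse theorems such as [6] allow certificates from general function classes. Truncation and unrolling give convergent bounds by enlarging an explicitly represented part of the state space [7, 8]. Our results concern one polynomial per location, valid on an unbounded region. We know of no earlier completeness threshold for such certificates.

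Kordabad et al. [9] give a nonlinear system with no polynomial drift function for almost sure reachability. Their obstruction is superpolynomial growth of trajectories. In Theorem 5 the increments are bounded, and polynomial certificates bound every moment but cannot approach the expected runtime.

Moment relaxations for exit problems were developed in [10, 11], and [12] proves their convergence for elliptic diffusions on bounded domains. On unbounded sets, [13, 14] work under Carleman's condition in every variable. The positivity argument in our Lemma 4 is in the spirit of those papers. Slicing a moment problem along one variable is a classical idea [15, 16]. Here we combine it with the program's transition equation, which identifies the slices one after another.

Taking powers of a Lyapunov function to bound runtime moments is standard [17]. Lemma 6 belongs to the classical theory of weighted polynomial approximation, and its proof uses the canonical products familiar from that theory [18]. We include elementary proofs of the forms we need.

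## 7 Conclusion

For linear loops with light-tailed samples and no ties, finiteness of all runtime moments makes polynomial invariants sound. A runtime bound of order $e^{-c\sqrt n}$ also makes them complete, and no smaller exponent does so in general. Completeness extends to triangular nested programs with a ranking polynomial of order $1/2$.

Our proofs give no bound on the degree needed for a prescribed accuracy. We also leave open the tails between our two regimes, such as $e^{-\sqrt n/\log n}$.

## A Proofs of Sections 2 and 3

**Proof of Lemma 1.** Put $e_j=\mathbb E[h_{L_j}(X_j);\,j\le T]$. This is finite because each $X_j$ has all moments. Fresh samples are independent of the past, so $\mathbb E[\mathrm{pre}_{\tau_j}h(X_j);\,j\le T]=e_{j+1}$. Hence, in every PTS,
$$\mathbb E\sum_{j\le\min(T,N)}(\partial h)_{\tau_j}(X_j)=h^{\rm init}-e_{N+1}.\tag{2}$$
Under integrability, $e_N\to0$ and the left side tends to $J(\partial h)$. Applying $J$ to the objective in (1) gives $J(c)\le h^{\rm init}+\sum_i\lambda_i\beta_i$. ∎

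**Lemma 3 (Density).** *Let $\rho$ be a finite measure on $\mathbb R^m$ with $\int e^{\epsilon|u|}d\rho<\infty$, or on $[0,\infty)$ with $\int e^{\epsilon\sqrt u}d\rho<\infty$, for some $\epsilon>0$. Then polynomials are dense in $L^4(\rho)$, and hence in $L^2(\rho)$.*

*Proof.* This is classical. In the first case, let $\psi\in L^{4/3}(\rho)$ annihilate all polynomials. By Hölder's inequality, the Fourier transform of $\psi\rho$ is analytic in a neighbourhood of $\mathbb R^m$. All its derivatives vanish at $0$, so $\psi=0$. In the second case, apply the first to the symmetric measure of $t=\pm\sqrt u$. Approximate $\phi(t^2)$ by polynomials in $t$ and take their even parts. ∎

A linear functional $\Lambda$ on $\mathcal R$ is *$g$-positive* if $\Lambda(gs^2)\ge0$ for all $s\in\mathcal R$. A 1-positive functional satisfies the Cauchy–Schwarz inequality.

**Lemma 4 (Localisation).** *Let $\Lambda$ be 1-positive, let $u$ be a tuple of variables, and let $\rho$ be as in Lemma 3. Assume that $\Lambda(q^2)\le\int q^2d\rho$ for all $q\in\mathbb R[u]$. Then, for each $p\in\mathcal R$, the map $q\mapsto\Lambda(qp)$ extends uniquely to a continuous functional $\phi\mapsto\Lambda(\phi;p)$ on $L^2(\rho)$. For a Borel set $B$, put $\Lambda^B=\Lambda(1_B;\cdot)$. If $\Lambda$ is $g$-positive, then:*

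1. *$\Lambda^B$ is $g$-positive;*
2. *if $g\in\mathbb R[u]$ and $B\subseteq\{g<0\}$, then $\Lambda^B=0$.*

*Proof.* The extension exists because $\Lambda(qp)^2\le\Lambda(p^2)\int q^2d\rho$ and polynomials are dense. Choose polynomials $q_i\to1_B$ in $L^4(\rho)$. Then $q_i^2\to1_B$ in $L^2(\rho)$, so $\Lambda^B(gs^2)=\lim_i\Lambda(g(q_is)^2)\ge0$. This proves part 1.

For part 2, write $\Lambda(\phi;1)=\int\phi\psi\,d\rho$ with $\psi\in L^2(\rho)$. Part 1 with $g=1$ gives $\psi\ge0$. Since $q_ig\to1_Bg$ in $L^2(\rho)$,
$$0\le\Lambda^B(g)=\lim_i\Lambda(q_ig)=\int_Bg\psi\,d\rho.$$
So $\psi=0$ almost everywhere on $B$, and $\Lambda^B(1)=0$. Cauchy–Schwarz for $\Lambda^B$ gives $\Lambda^B=0$. ∎

**Proof of Theorem 1.**

*Step 1: duality.* Certificates can be added and scaled, so $U$ is sublinear. It is finite by condition 1 and Lemma 1. Fix an objective $c$. By Hahn–Banach there is a linear functional $\Lambda\le U$ on objectives with $\Lambda(c)=U(c)$. It suffices to prove $\Lambda=J$.

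Write $\Lambda(c')=\sum_\tau\Lambda_\tau(c'_\tau)$. For $q\in Q_\tau$, the template $0$ certifies the objective equal to $-q$ on $\tau$ and to $0$ elsewhere. The templates $\pm h$ certify $\pm\partial h$. Therefore
$$\Lambda_\tau\ge0\text{ on }Q_\tau,\qquad\Lambda(\partial h)=h^{\rm init}\text{ for every }h.\tag{3}$$

*Step 2: the counter marginals.* Stieltjes's theorem [16] states that a functional on $\mathbb R[k]$ that is nonnegative on all $s^2$ and $ks^2$ is integration against a measure on $[0,\infty)$. Choose such a measure $\rho_\tau$ for the restriction of each $\Lambda_\tau$.

Apply (3) to $h=k^{n+1}$, and use $(k+1)^{n+1}-k^{n+1}\ge(k+1)^n$. This gives
$$\sum_{\tau\text{ non-final}}\int(k+1)^nd\rho_\tau\le\Lambda([k^{n+1}])\le(C(n+1))^{2n+2}.$$
For final $\tau$, condition 2 bounds the moments of $\rho_\tau$ directly.

Let $\rho$ be the sum of the unit mass at $0$, all the $\rho_\tau$, and the translates by $+1$ of the non-final $\rho_\tau$. Then $\int k^nd\rho\le(C'n)^{2n}$ for some $C'$ and all $n\ge1$. Expanding $\cosh(\epsilon\sqrt k)$ as a power series shows that Lemma 3 applies to $\rho$. Hence Lemma 4 applies to each pair $\Lambda_\tau,\rho_\tau$ with $u=k$.

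*Step 3: time slices.* Apply (3) to the template $\phi h$, where $\phi\in\mathbb R[k]$. We obtain
$$\sum_\tau\Lambda_\tau(\phi;h_{\mathrm{src}(\tau)})=\phi(0)h^{\rm init}+\sum_{\tau\text{ non-final}}\Lambda_\tau(\phi(\cdot+1);\mathrm{pre}_\tau h).\tag{4}$$
Both sides are continuous in the $L^2(\rho)$ norm of $\phi$, so (4) holds for every $\phi\in L^2(\rho)$.

Take $h=1$, and let $\phi$ be the indicator of the open interval $(j,j+1)$. Then
$$\sum_\tau\rho_\tau((j,j+1))=\sum_{\tau\text{ non-final}}\rho_\tau((j-1,j)).$$
By induction from $j=0$, every $\rho_\tau$ is concentrated on $\mathbb N$. Put $\Lambda_{\tau,j}=\Lambda_\tau^{\{j\}}$. Since $1_{\{0,\dots,N\}}\to1$ in $L^2(\rho_\tau)$, we have $\Lambda_\tau(p)=\sum_j\Lambda_{\tau,j}(p)$. By Lemma 4(1), each $\Lambda_{\tau,j}$ is $g$-positive for all $g\in\Gamma_\tau\cup\{1\}$.

*Step 4: identifying the slices.* We prove by induction on $j$ that
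$$\Lambda_{\tau,j}(p)=\mathbb E[p(X_j);\,j\le T,\ \tau_j=\tau].\tag{5}$$
Fix a location $l$, and let $\pi$ be the subprobability law of $X_j$ on $\{j\le T,\,L_j=l\}$. In (4), take $\phi=1_{\{j\}}$, $h_l=p$, and $h_{l'}=0$ for $l'\ne l$. For $j=0$ directly, and for $j>0$ by the induction hypothesis,
$$\sum_{\mathrm{src}(\tau)=l}\Lambda_{\tau,j}(p)=\int p\,d\pi.\tag{6}$$

Now let $u$ be the tuple of guard variables, and let $\bar\pi$ be the corresponding marginal of $\pi$. By (A2), Lemma 3 applies to $\bar\pi$. Each summand in (6) is 1-positive, so on squares in $\mathbb R[u]$ it is bounded by integration against $\bar\pi$. Lemma 4 therefore applies again. By continuity, (6) gives
$$\sum_{\mathrm{src}(\tau)=l}\Lambda_{\tau,j}^B(p)=\int_{\{u\in B\}}p\,d\pi$$
for every Borel set $B$.

A Borel set disjoint from $G_\tau$ splits into finitely many pieces, each contained in $\{g<0\}$ for some $g\in\Gamma_\tau$. So $\Lambda_{\tau,j}^B=0$ for every such $B$, by Lemma 4(2). By (A1), distinct guards at $l$ meet in $\bar\pi$-null sets. Hence, for $\tau$ with source $l$,
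$$\Lambda_{\tau,j}(p)=\Lambda_{\tau,j}^{G_\tau}(p)=\sum_{\mathrm{src}(\tau')=l}\Lambda_{\tau',j}^{G_\tau}(p)=\int_{G_\tau}p\,d\pi.$$
This is (5). Summing over $j$ and $\tau$ gives $\Lambda=J$. ∎

## B Proofs of Section 4

**Lemma 5.** *A linear loop whose runtime has all moments finite is integrable.*

*Proof.* Let $\tilde X_j$ be the process run without its guard. Since $\|A^j\|$ grows at most polynomially, so does $\|p(\tilde X_j)\|_2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j\le T}|p(X_j)|\le\sum_j\mathbb P(T\ge j)^{1/2}\,\|p(\tilde X_j)\|_2<\infty.\qquad∎$$

**Proof of Theorem 2.** Integrability follows from Lemma 5. Assumption (A2) holds because the samples are light-tailed, and the hints give condition 2 of Theorem 1. It remains to prove condition 1.

Call $p$ *bounded on $\tau$* if $U$ is finite on both objectives that equal $\pm p$ on $\tau$ and vanish elsewhere. These polynomials form a vector space. Call $p$ *bounded* if it is bounded on every transition. We use throughout that $U(c)\le U(c')$ whenever $c'_\tau-c_\tau\in Q_\tau$ for all $\tau$.

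Let $P$ be the pre-expectation operator of the loop body. For any polynomial $H$,
$$\partial(-H)+[H]\ \text{ equals }(P-I)H\text{ on non-final transitions and }0\text{ on final ones.}\tag{7}$$

Each $k^n$ lies in every $Q_\tau$. It is bounded on final transitions by the hints, or by the template $1$ if $n=0$. It is then bounded on the other transitions by (7) with $H=k^{n+1}$. So all of $\mathbb R[k]$ is bounded.

Pass to the coordinates of the real Jordan form. The variables then split into blocks $z$, each updated to $\varrho Oz$ plus a linear function of $r$ and the earlier blocks. Here $O$ is orthogonal and $0\le\varrho\le1$. Let $S$ be the ring generated by $k$ and the blocks before $z$. Assuming that all of $S$ is bounded, we show that all of $S[z]$ is. Write $p\preceq q$ if $q-p$ is a sum of squares. We need two facts.

*(a) If $p\in S[z]$ has $z$-degree below $2d$ and $\eta>0$, then $\pm p\preceq\eta|z|^{2d}+s$ for some $s\in S$.*

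Hurwitz [19] proved that $\frac1{2d}\sum_{i=1}^{2d}y_i^{2d}-y_1\cdots y_{2d}$ is a sum of squares. Consider a term $\pm s_0z^\mu$, with $s_0\in S$ and $z^\mu$ a monomial of degree $e<2d$. Write it as a product of $2d$ factors: $e$ factors of the form $\epsilon z_i$, the factor $\pm\epsilon^{-e}s_0$, and ones. Apply Hurwitz's theorem, use $z_i^{2d}\preceq|z|^{2d}$, take $\epsilon$ small, and sum over the terms of $p$.

*(b) For every $p\in S[z]$ there is an $H\in S[z]$ of no larger $z$-degree with $(P-I)H=p$.*

Let $\mathcal V$ consist of the polynomials in $S[z]$ that do not involve $k$ and whose total degree and $z$-degree are at most those of $p$. This space is finite-dimensional and $P$-invariant. We must solve $P|_{\mathcal V}H(k+1)-H(k)=p(k)$ in $\mathcal V$-valued polynomials. For each $\lambda\in\mathbb C$, the scalar operator $H\mapsto\lambda H(k+1)-H(k)$ maps $\mathbb C[k]$ onto itself. Triangularise $P|_{\mathcal V}$ over $\mathbb C$, solve coordinate by coordinate, and take real parts.

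Now fix $d\ge1$. The polynomial $P|z|^{2d}-\varrho^{2d}|z|^{2d}$ has $z$-degree below $2d$.

If $\varrho<1$, take $h=|z|^{2d}$. By (a), $(\partial h)_\tau\succeq\frac12(1-\varrho^{2d})|z|^{2d}-s_\tau$ with $s_\tau\in S$. So $U$ is finite on the objective equal to $|z|^{2d}$ on all transitions. Since $d$ is arbitrary, (a) shows that $S[z]$ is bounded.

If $\varrho=1$, use (b) to find $H$ of $z$-degree below $2d$ with $(P-I)H=(P-I)|z|^{2d}$. Then $h=|z|^{2d}-H$ satisfies $Ph=h$, and (a) gives $h\succeq\frac12|z|^{2d}-s$ with $s\in S$. Hence $U([\,|z|^{2d}\,])<\infty$ for all $d$. By (a), $S[z]$ is bounded on final transitions.

Next use (b) to solve $(P-I)H'=|z|^{2d}$. By (7), $U$ is finite on the objective equal to $|z|^{2d}$ on non-final transitions and to $0$ on final ones. By (a), $S[z]$ is bounded on non-final transitions too.

Induction over the blocks proves condition 1, and Theorem 1 applies. ∎

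**Proof of Theorem 3.** Call a location-dependent polynomial $p$ *majorised* if some template $h$ is nonnegative on the sets $I_l$ and satisfies $(\partial h)_\tau\ge|p_{\mathrm{src}(\tau)}|$ on every $K_\tau$.

*Powers of $W$.* Let $N\ge2$, $M=(6CN)^{1/(1-\theta)}$ and $y=W+M$. Since $\theta\ge1/2$, we have $M\ge(6CN)^2$. Thus, for $i\le N$,
$$\frac{NC(W^\theta+i)}y\le\frac16+\frac1{36}<\frac13.$$
On a non-final $K_\tau$, the binomial theorem and $\binom Nii!\le N^i$ give
$$\mathbb E(y+\Delta)^N-y^N\le NDy^{N-1}\Big(-1+\sum_{i\ge2}3^{1-i}\Big)\le-y^{N-1}.\tag{8}$$
On a final $K_\tau$ we have $y^N\ge y^{N-1}$. So $(W+M)^N$ majorises $W^{N-1}$. Also, by (8), the successor value $W'=W+\Delta\ge1$ satisfies $\mathbb E[W'^N]\le(W+M)^N$.

*The remaining variables.* Put $Y_i=W+|z_1|^2+\dots+|z_i|^2$, and assume that all powers of $Y_{i-1}$ are majorised. For a non-final $\tau$, write $z=z_i$ and $p=p_{\tau,i}$. The successor of $z$ satisfies $|z'|\le|z|+|p|$. Since $W'\ge1$, Young's inequality gives, for $d\ge1$,
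$$W'|z'|^{2d}\le W'|z|^{2d}+\sum_{e<2d}\binom{2d}e|z|^e(W'|p|)^{2d-e}\le\big(W'+\tfrac12\big)|z|^{2d}+C_d(W'|p|)^{2d}.$$
By Cauchy–Schwarz and the moment bound on $W'$, the last term has expectation at most $C'Y_{i-1}^{N'}$ for some constants $C',N'$. As $\mathbb E[W']\le W-1$, we get
$$\big(\partial(2W|z|^{2d})\big)_\tau\ge|z|^{2d}-2C'Y_{i-1}^{N'}\quad\text{on }K_\tau.$$
This also holds for final $\tau$. Adding a template that majorises $2C'Y_{i-1}^{N'}$ shows that $|z|^{2d}$ is majorised. Hence all powers of $Y_i$ are majorised.

On $I_l$ we have $0\le k\le W$ and $W\ge1$, so every polynomial is bounded in absolute value by a multiple of a power of $Y_m$. Thus every polynomial is majorised. Integrability follows from (2), the inequality $e_{N+1}\ge0$ and monotone convergence. The same templates show that $U(c)<\infty$ for all $c$.

If $\theta=1/2$, the template $(W+M)^{n+1}$ gives
$$U([k^n])\le\mathbb E\big[(W_{l_0}(X_0)+36C^2(n+1)^2)^{n+1}\big]\le(C''n)^{2n}.$$
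Theorem 1 now gives completeness. ∎

**Proof of Lemma 2.** For part 1, use $n^n\le e^nn!$ and $\sigma+n\le2^nD$. These give
$$\mathbb E|\Delta|^n\le n!\,D\,(2eC_0)^n(\sqrt W+n)^{n-1},$$
so $C=(2eC_0)^2$ works.

For part 2, put $\sigma=V+M$, where $M\ge1+\sup\mathbb E[\delta^2]$. Then $\Delta=2\sigma\delta+\delta^2+1$, and $D\ge2\sigma-\mathbb E[\delta^2]-1\ge\sigma$. The exponential moment gives $\|\delta\|_n=O(n)$ uniformly, so part 1 applies. ∎

**Proof of Corollary 1.** The polynomials $h^+_{l_0}+h^-_{l_0}$, over all pairs of certificates, form a nonempty convex subset $\mathcal G$ of $C(K)$. Suppose that $\mathcal G$ misses the open convex set $\{g:\max_Kg<\varepsilon\}$. A separating functional is bounded above on that open set, so it is positive. After normalisation it is a probability measure $\nu$ on $K$ with $\int g\,d\nu\ge\varepsilon$ for all $g\in\mathcal G$. But Theorem 3, with initial law $\nu$, gives $\inf_{\mathcal G}\int g\,d\nu=U(c)+U(-c)=0$. This is a contradiction. ∎

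## C Proofs of Section 5

**Lemma 6 (Weighted Limits of Polynomials).** *Let $0<\gamma<1/2$ and $d\in\mathbb N$, and let $v:\mathbb N\to\mathbb R$ satisfy $v(j)=O(j^d)$. Suppose that there are polynomials $p_n$ with $\sup_j|p_n(j)-v(j)|e^{-Cj^\gamma}\to0$. Then $v$ is a polynomial.*

*Proof.* Choose $\delta>0$ with $(2+\delta)\gamma<1$. For $i\ge1$ put
$$m_i=\lceil i^\delta\rceil,\qquad t_i=i^2m_i,\qquad F(z)=\prod_{l\ge1}\Big(1-\frac z{t_l}\Big),\qquad\omega_i=\prod_{l\ne i}\Big(1-\frac{t_i}{t_l}\Big).$$
The $m_i$ are nondecreasing. Hence $t_i/t_l-1\ge(m_i/m_l)(i^2/l^2-1)$ for $l<i$, and $1-t_i/t_l\ge1-i^2/l^2$ for $l>i$. Euler's sine product gives $\prod_{l\ne i}|1-i^2/l^2|=1/2$. Also $m_i/m_l\ge2$ for $l\le\kappa i$, where $\kappa=4^{-1/\delta}$. Therefore
$$|\omega_i|\ge2^{\kappa i-2}.\tag{9}$$

Fix $j\in\mathbb N$. Let $Z=\{j,\dots,j+d+1\}$ and $R(z)=\prod_{s\in Z}(z-s)$, and take an integer $N\ge2(j+d+1)$. If a polynomial $G$ has simple zeros and $\deg p\le\deg G-2$, Lagrange interpolation gives $\sum_{G(z)=0}p(z)/G'(z)=0$. Apply this to
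$$G(z)=R(z)\prod_{l\le M}\Big(1-\frac z{Nt_l}\Big)$$
and let $M\to\infty$. For $i\le M$, the factors omitted from $\omega_i$ lie in $(0,1)$, so (9) justifies dominated convergence. For every polynomial $p$ we obtain
$$\sum_{s\in Z}\frac{p(s)}{R'(s)F(s/N)}=\sum_{i\ge1}\frac{Nt_i\,p(Nt_i)}{R(Nt_i)\,\omega_i}.\tag{10}$$

For fixed $N$ we have $(Nt_i)^\gamma=o(i)$. By (9), both sides of (10) are therefore continuous in the weighted supremum norm. So (10) holds with $v$ in place of $p$.

Now let $N\to\infty$. Since $R(Nt_i)\ge(Nt_i/2)^{d+2}$ and $v(Nt_i)=O((Nt_i)^d)$, the right side is $O(1/N)$. The left side tends to $\sum_{s\in Z}v(s)/R'(s)$, which is the $(d+1)$-st forward difference of $v$ at $j$ divided by $(d+1)!$. This difference thus vanishes for every $j$, so $v$ is a polynomial. ∎

**Proof of Theorem 4.** Suppose that $U(c)=J(c)$, and take a certificate with bound at most $J(c)+\varepsilon$. Put $\alpha=\sum_i\lambda_i\alpha_i$ and $q=\partial h+\alpha-c$. Both objectives are almost surely nonnegative along the run. Lemma 1 and inexactness give
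$$J(q)+\eta J(\alpha)=h^{\rm init}+(1+\eta)J(\alpha)-J(c)\le\varepsilon.$$

The state $\xi_j$ includes the counter, so a visit to $(l,\xi_j)$ can occur only at one fixed step. Let $J_j$ be the conditional value of an objective from that visit onwards. Telescoping as in Lemma 1 gives $J_j(\partial h)=h_l(\xi_j)$. Nonnegativity gives $0\le\pi_jJ_j(q)\le J(q)$, and likewise for $\alpha$. Hence
$$|h_l(\xi_j)-v(j)|=|J_j(q)-J_j(\alpha)|\le\frac\varepsilon{\eta\pi_j}\le\frac{C\varepsilon}\eta e^{Cj^\gamma}.$$
Here $h_l(\xi_0+j\zeta)$ is a polynomial in $j$, and $\varepsilon$ is arbitrary. By Lemma 6, $v$ is a polynomial, contrary to the hypothesis. ∎

**Proof of Theorem 5.** The variables are integers and the samples are bounded, so (A1) and (A2) hold.

*Upper tail.* On $\{T>n\}$, the walk stays in $(-m,m)$ for $n$ steps, where $m=\lfloor(n+1)^a\rfloor+1$. From any starting point, the mean exit time from this interval is at most $m^2$. Markov's inequality on successive blocks gives $\mathbb P(T>n)\le2^{-\lfloor n/(2m^2)\rfloor}$. By Lemma 5, the loop is integrable.

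*Lower tail.* For an integer $m\ge2$, the walk killed outside $(-m,m)$ has a symmetric transition matrix. It has the unit eigenvector $m^{-1/2}\cos(\pi x/2m)$, with eigenvalue $\cos(\pi/2m)$. At even times, all spectral contributions to the return probability are nonnegative. So the walk started at $0$ survives $2t$ steps and is then at $0$ with probability at least
$$m^{-1}\cos^{2t}(\pi/2m)\ge m^{-1}e^{-C_1t/m^2}.$$

For $j\ge1$, split $[0,2j]$ at the times $2,4,8,\dots$, and require a return to $0$ at the end of each piece. The first piece has probability $1/2$. On the piece starting at $2^i$, confine the walk using $m=\lfloor2^{ia}\rfloor+1$, which keeps the guard true. That piece has probability at least $\exp(-C_22^{i(1-2a)})$. Multiplying gives
$$\mathbb P(T>2j,\ x_{2j}=0)\ge\exp(-C_3j^{1-2a}).\tag{11}$$
This completes the tail estimate.

*Part 1.* The set $I$ is a supporting invariant. As $2a<1$, the polynomial $W=2k-3x^2+M$ is at least $k+1$ on $I$ for large $M$. Its increment is $\Delta=-1-6xr$, so $D=1$. On the loop guard, $|\Delta|\le7W^a$. Thus $|\Delta|^n\le(49W^{2a})^{n-1}$ for $n\ge2$. So $W$ has order $\max(1/2,2a)$, and Theorem 3 applies.

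*Part 2.* Take the ray of states $(k,x)=(2j,0)$. By (11), Theorem 4 applies with $\gamma=1-2a<1/2$. For $c=[k]$, the value $v(j)$ is the expectation of $T$ given a visit to $(2j,0)$.

Since $x^2-k$ is a martingale and the loop is integrable, $v(j)-2j$ is the conditional expectation of $x_T^2$. At exit, $(T+1)^a<|x_T|\le2(T+1)^a$. By Jensen's inequality,
$$(2j+1)^{2a}\le v(j)-2j\le4(v(j)+1)^{2a}.$$
It follows that $v(j)=O(j)$, and that $v(j)-2j$ is unbounded but $o(j)$. So $v$ is not a polynomial. Theorem 4, applied to $[k]$ and to $-[k]$, gives both strict inequalities. ∎

**Proof of Theorem 6.** Choose $\lambda>0$ with $\lambda\beta\le\varepsilon/3$. Let $d$ be a nonnegative integer with $d\ge\deg f$, and put
$$\psi(w)=\big(1-(1-w)^N\big)^{d+1},\qquad F(w,\xi)=\psi(w)f(\xi)+\frac{(1-\psi(w))^2}{4\lambda}.$$
Completing the square gives $F\ge f-\lambda f^2$. On $(0,1]$ we have $0\le\psi\le1$, and $\psi\to1$ as $N\to\infty$. Since $T<\infty$ almost surely, dominated convergence gives an $N$ with
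$$\mathbb E[F(\vartheta^T,X_T)]\le\mathbb E[f(X_T)]+\varepsilon/3.$$
As $w^{d+1}$ divides $\psi$, there is a polynomial $c$ with $F(w,\xi)=\frac1{4\lambda}+w\,c(w,w\xi)$.

Define an auxiliary PTS $\Pi'$ with the same locations and with variables $k,w,y,z$. Initially $w=z=1$ and $y=X_0$. Each non-final $\tau$ performs
$$w\mapsto\vartheta w,\qquad y\mapsto\vartheta A_\tau y+\vartheta w(B_\tau r+b_\tau),\qquad z\mapsto\text{a fresh Bernoulli}(\vartheta)\text{ sample}.$$
Replace each guard polynomial $g$ by $w^{\deg g}g(y/w)$, and add $z\ge1$ to every old guard. Give each location a new final transition with guard $z\le0$.

Along the run, $y=w\xi$. So $\Pi'$ simulates the original program and kills it with probability $1-\vartheta$ at each step. It is triangular and satisfies (A1) and (A2). With the supporting invariant $\{k\ge0,\ z\in\{0,1\}\}$, Lemma 2(2) applies to $V=z/(1-\vartheta)$. By Theorem 3, $\Pi'$ is integrable and its pointwise proof system is complete.

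The objective equal to $c$ on the old final transitions, and to $0$ elsewhere, has value $\mathbb E[\vartheta^Tc(\vartheta^T,\vartheta^TX_T)]$. Take a certificate $\tilde h$ whose bound is within $\varepsilon/3$ of this value, and put
$$h_l(w,\xi)=\frac1{4\lambda}+w\,\tilde h_l(k,w,w\xi,1).$$
Property 3 follows by adding the three errors.

The new final transitions force $\tilde h\ge0$ whenever $z=0$ and $k\ge0$. Discard this nonnegative contribution from the pre-expectation in $\Pi'$ and multiply by $w$. This gives $(\partial h)_\tau\ge0$ for non-final $\tau$. On final guards, $h\ge F\ge f-\lambda f^2$. This proves property 1.

Finally, $\mathbb E\sum_{j\le T}\vartheta^j|\tilde h_{L_j}(j,\vartheta^j,\vartheta^jX_j,1)|$ is the expected sum of $|\tilde h|$ over the steps of $\Pi'$ with $z=1$. It is finite because $\Pi'$ is integrable. This proves property 2. ∎
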